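# A short proof of the partial ellipsoidal approximation bounds for nonconvex homogeneous quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
Xu, Li and Xia obtained the approximation ratio $1/\lceil m/2\rceil$ for maximizing a quadratic form under $m$ convex homogeneous quadratic constraints, one of them positive definite, and the ratio $1/m$ when one nonconvex constraint is added. We prove both results, including the efficient solution of the relaxation, by one bisection and a parallelogram identity. No semidefinite programming, joint-range convexity theorem or minimax theorem is used. As in the original, the ratios are attained exactly if a convex program is solved exactly; here that program has one variable. They are attained up to a factor $1-\varepsilon$ after $O(\log(\kappa/\varepsilon))$ eigenvector computations, where $\kappa$ is a condition number of the constraints.

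**Keywords** Quadratically constrained quadratic optimization · Ellipsoidal approximation · Bisection

**Mathematics Subject Classification** 90C20 · 90C26 · 90C59

## 1 Introduction

This note concerns the problem

$$
\begin{aligned}
(\mathrm{Q}_{[m,k]})\quad \max_{x\in\mathbb R^n}\ & x^TA_0x\\
\text{s.t.}\ & x^TA_ix\le 1,\quad i=1,\dots,m,\\
& x^TB_jx\le 1,\quad j=1,\dots,k,
\end{aligned}
$$

where all matrices are real and symmetric, $A_1,\dots,A_m$ are positive semidefinite, and $k\in\{0,1\}$. The problem includes Max-Cut and is therefore NP-hard. A feasible point is a *$\rho$-approximation solution* if its value is at least $\rho$ times the optimum.

Assuming that one of $A_1,\dots,A_m$ is positive definite, Xu et al. (2023) showed how to find efficiently a $1/\lceil m/2\rceil$-approximation solution for $k=0$ and a $1/m$-approximation solution for $k=1$. They first add up constraints until two remain, which is elementary. The difficulty lies in solving the resulting nonconvex problem, and for this they cite a strong duality theorem, the solvability of semidefinite programming (SDP), and a rank-one decomposition. No proof can skip this step: for $(m,k)=(2,0)$ or $(1,1)$ the ratio is $1$, so the theorem contains the two-constraint problem.

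We replace all three tools by one inequality about two unit vectors (Lemma 3). The proof uses only elementary linear algebra and calculus, treats both values of $k$ together, and works in every dimension.

Section 2 reviews earlier arguments and identifies what we borrow. Section 3 contains the theorem and its proof. Section 4 works through an example, and Section 5 concludes.

**Notation.** We write $v(\cdot)$ for an optimal value, $\operatorname{Tr}$ for the trace and $\|\cdot\|_F$ for the Frobenius norm. Positive definiteness and semidefiniteness are written $A\succ0$ and $A\succeq0$.

## 2 Preliminary

The results in this section are recalled for credit and comparison. None is assumed in Section 3.

### 2.1 The two-constraint case

Polyak (1998) derived strong duality for two homogeneous constraints from the convexity of the joint range of three quadratic forms, for $n\ge3$ and under definiteness and Slater conditions. Ye and Zhang (2003) recovered an optimal vector from the SDP relaxation by the decomposition of Sturm and Zhang (2003). This is the route of Xu et al. It can be shortened by the rank reduction of Barvinok (1995) and Pataki (1998), but that starts from an SDP solution, so its efficiency still rests on an algorithm for SDP.

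A second line of work follows an extreme eigenvalue of a matrix pencil. It goes back at least to Yuan (1990); see also Pólik and Terlaky (2007). Gaurav and Hari (2013) treated a complex two-constraint problem with a definite objective in this way. They separate three cases using the Toeplitz–Hausdorff theorem, apply a perturbation argument at the optimal multiplier, and combine two vectors of one eigenspace. They give no error bound for a vector recovered from an inexact multiplier.

The closest work is algorithmic. For the trust region subproblem, Hazan and Koren (2016) nest an eigenvector bisection inside a search for the optimal value. A minimax theorem and a small linear program then produce a rank-two matrix, which is rounded by a Sturm–Zhang rotation. Wang and Xia (2019) solved the spherical problem (2) below by bisection in linear time. We rely for this on the account of Song et al. (2021), who also record the slack variable that leads to (2).

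Thus the slack variable and the bisection are known. The rotation in Lemma 3 is that of Sturm and Zhang, and moving along an eigenvector until a constraint becomes active is the hard-case step of Moré and Sorensen (1983). Our contribution is the short analysis. After a choice of sign, the rotation applies directly to unit eigenvectors belonging to two *different* multipliers. A single estimate then gives both the error bound and strong duality, without a matrix variable, an outer search or a perturbation argument.

### 2.2 Approximation approaches

Rounding the SDP relaxation gives ratios of order $1/\log m$, as shown by Nemirovski et al. (1999) for $k=0$ and by He et al. (2008) for $k=1$. These are better than the ellipsoidal ratios for large $m$ and worse for small $m$. Replacing all the constraints by their sum gives $1/m$ for $k=0$ (Henrion et al. 2001). The two-constraint relaxation used below is due to Xu et al. (2023).

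## 3 Partial ellipsoidal approximation by bisection

We keep the hypothesis of Xu et al.

**Assumption 1** At least one of $A_1,\dots,A_m$ is positive definite.

Let $r=\lceil m/2\rceil$ if $k=0$ and $r=m$ if $k=1$. Put

$$
P=\frac1r\sum_{i=1}^rA_i,\qquad
Q=\begin{cases}\frac1r\sum_{i=r+1}^mA_i,&k=0,\\ B_1,&k=1.\end{cases}
$$

By Assumption 1 we may take $P\succ0$, exchanging the names $P$ and $Q$ if necessary when $k=0$. The relaxation is

$$
(\mathrm R)\quad \max\{x^TA_0x:\ x^TPx\le1,\ x^TQx\le1\}.
$$

For $k=1$ this is problem (GCDT) of Xu et al. For $k=0$ it is their (HCDT), with the right-hand sides read as $2\lceil m/2\rceil$, as their Theorem 5 requires.

Set $\kappa=1+\|Q\|_F\operatorname{Tr}(P^{-1})$. Since $x^TPx\le1$ implies $x^Tx\le\operatorname{Tr}(P^{-1})$, we have

$$
x^TPx\le1\ \Longrightarrow\ |x^TQx|\le\kappa-1. \tag{1}
$$

**Theorem 2** *Let $k\in\{0,1\}$ and let Assumption 1 hold.*

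*(i) We have $\frac1r v(\mathrm R)\le v(\mathrm Q_{[m,k]})\le v(\mathrm R)$.*

*(ii) For any integer $N\ge0$, Algorithm 1 below returns a feasible point of $(\mathrm Q_{[m,k]})$ of value at least $(1-\kappa^22^{-N})\,v(\mathrm R)/r$. It computes at most $N+1$ eigenvectors and solves at most one scalar quadratic equation.*

*(iii) Given an exact minimizer on $[0,\infty)$ of the convex function $\varphi$ defined below, three eigenvalue problems and at most one scalar quadratic equation yield a feasible point of value at least $v(\mathrm R)/r$. This point is a $1/r$-approximation solution.*

Part (i) is Corollaries 3 and 6 of Xu et al. Part (iii) is their algorithmic claim, with the exact solution of an SDP replaced by that of a univariate convex problem. Part (ii) needs no such exact solution: for $0<\varepsilon<1$, taking $N=\lceil\log_2(\kappa^2/\varepsilon)\rceil$ gives the ratio $(1-\varepsilon)/r$.

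### 3.1 Reduction to a sphere

**Proof of Theorem 2(i)** Each sum defining $P$ or $Q$ has at most $r$ terms, so every feasible point of $(\mathrm Q_{[m,k]})$ is feasible for (R). Conversely, let $x$ be feasible for (R). The terms $x^TA_ix$, $i\ge1$, are nonnegative, so each is at most $r$. If $k=1$, also $x^TB_1x\le1\le r$. Hence $x/\sqrt r$ is feasible for $(\mathrm Q_{[m,k]})$, with value $x^TA_0x/r$. □

It remains to solve (R). For $y=(x,z)\in\mathbb R^n\times\mathbb R$, define the quadratic forms

$$
\|y\|^2=x^TPx+z^2,\qquad f(y)=x^TA_0x,\qquad g(y)=x^TQx-\|y\|^2 .
$$

Let $\langle\cdot,\cdot\rangle$ be the inner product of this norm and $S$ its unit sphere. With $z$ as a slack variable, (R) becomes

$$
\max\{f(y):\ y\in S,\ g(y)\le0\}. \tag{2}
$$

By (1), $|g|\le\kappa$ on $S$. Define

$$
L_t=f-tg,\qquad \varphi(t)=\max_{y\in S}L_t(y),\qquad d=\inf_{t\ge0}\varphi(t).
$$

Let $y_t$ be any maximizer of $L_t$ on $S$. It is a unit eigenvector for the largest eigenvalue of $L_t$ relative to $\langle\cdot,\cdot\rangle$.

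For $t\ge0$ we have $f\le L_t$ at every feasible point of (2), so $v(\mathrm R)\le d$. The point $e=(0,1)\in S$ satisfies $g(e)=-1$ and $L_t(e)=t$, so $\varphi(t)\ge t$.

### 3.2 Solving the relaxation

**Lemma 3** *Let $u,w\in S$ satisfy $g(w)\le0<g(u)$. Replace $u$ by $-u$ if necessary so that $\langle u,w\rangle\ge0$. Then $g(w+\alpha u)=0$ has a root $\alpha\ge0$. The point $\bar y=(w+\alpha u)/\|w+\alpha u\|$ is feasible for (2), and for every $s$,*

$$
f(\bar y)\ge L_s(w)-\big(\varphi(s)-L_s(u)\big). \tag{3}
$$

**Proof** The quadratic $\alpha\mapsto g(w+\alpha u)$ is nonpositive at $0$ and has a positive leading coefficient, so it has a root $\alpha\ge0$. The choice of sign gives $\|w+\alpha u\|^2\ge1+\alpha^2$. Thus $\bar y$ is well defined and $g(\bar y)=0$.

The quadratic form $h(y)=\varphi(s)\|y\|^2-L_s(y)$ is nonnegative by the definition of $\varphi$. Therefore

$$
\varphi(s)-f(\bar y)=h(\bar y)\le\frac{h(w+\alpha u)+h(\alpha w-u)}{1+\alpha^2}=h(w)+h(u),
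$$

where the last equality holds because the cross terms cancel. Rearranging gives (3). □

---

**Algorithm 1** Partial Ellipsoidal Approximation by Bisection

**Input:** data of $(\mathrm Q_{[m,k]})$ and an integer $N\ge0$.

(a) Set $(s,u)=(0,y_0)$ and $(t,w)=(f(y_0),e)$. If $g(u)\le0$, set $\bar y=u$ and go to the output.

(b) Repeat $N$ times: let $\tau=(s+t)/2$; if $g(y_\tau)>0$, set $(s,u)=(\tau,y_\tau)$; otherwise set $(t,w)=(\tau,y_\tau)$.

(c) Form $\bar y$ from $u$ and $w$ as in Lemma 3.

**Output:** $\bar x/\sqrt r$, where $\bar y=(\bar x,\bar z)$.

---

**Proof of Theorem 2(ii)** If the algorithm stops in (a), then $\bar y$ is feasible for (2) and $f(\bar y)=\varphi(0)\ge d$. Otherwise the relations

$$
g(w)\le0<g(u),\qquad L_s(u)=\varphi(s),\qquad L_t(w)\ge d \tag{4}
$$

hold after (a), where $L_t(e)=t=\varphi(0)$. Each pass through (b) preserves them and halves $t-s$. By Lemma 3, $\bar y$ is feasible for (2) and

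$$
f(\bar y)\ \ge\ L_s(w)\ =\ L_t(w)+(t-s)g(w)\ \ge\ d-\kappa2^{-N}\varphi(0). \tag{5}
$$

To make the error relative, write $y_0=(x_0,z_0)$. By (1), $x_0/\sqrt\kappa$ is feasible for (R), so $\varphi(0)\le\kappa\,v(\mathrm R)$. As $d\ge v(\mathrm R)$, in either case $f(\bar y)\ge(1-\kappa^22^{-N})v(\mathrm R)$. By the proof of (i), the output is feasible and has value $f(\bar y)/r$. □

**Proof of Theorem 2(iii)** In the preceding proof $v(\mathrm R)\ge f(\bar y)\ge d-\kappa2^{-N}\varphi(0)$ for all $N$, so $v(\mathrm R)=d$. The function $\varphi$ is a finite-valued maximum of affine functions, hence convex and continuous. Since $\varphi(t)\ge t$, it has a minimizer $\tau$ on $[0,\infty)$.

Compute the top eigenspace $V$ of $L_\tau$. An optimal point $y^*$ of (2) satisfies $d=f(y^*)\le L_\tau(y^*)\le d$, so $y^*\in V$. Two more eigenvalue problems give a minimizer $w$ and a maximizer $u$ of $g$ on $S\cap V$, and $g(w)\le g(y^*)\le0$.

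If $g(u)>0$, Lemma 3 with $s=\tau$ gives a feasible $\bar y$ with $f(\bar y)\ge d$. If $g(u)\le0$, take $\bar y=u$, for which $f(u)=d+\tau g(u)\ge d+\tau g(y^*)=f(y^*)$. In both cases $\bar y=(\bar x,\bar z)$ solves (2), and $\bar x/\sqrt r$ is the required point. □

**Remark 1** The instance of Polyak's theorem used by Xu et al. follows as a by-product, for every $n$. Nonnegativity of $d\|y\|^2-L_\tau(y)$ says that $d\ge\tau$ and $(d-\tau)P+\tau Q-A_0\succeq0$. Hence $\operatorname{Tr}(A_0Y)\le d=v(\mathrm R)$ whenever $Y\succeq0$, $\operatorname{Tr}(PY)\le1$ and $\operatorname{Tr}(QY)\le1$. So the SDP relaxation of (R) is tight.

### 3.3 Extension to inexact eigenvectors

Theorem 2 is now proved. Because Lemma 3 applies to vectors that are not eigenvectors, the same argument also gives an operation count that assumes no eigenvalue routine.

**Corollary 4** *Under the hypotheses of Theorem 2, let $a=\|A_0\|_F\operatorname{Tr}(P^{-1})$ and $\varepsilon>0$. A feasible point of $(\mathrm Q_{[m,k]})$ of value at least $(v(\mathrm Q_{[m,k]})-\varepsilon)/r$ can be found deterministically with*

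$$
O\big(mn^2+n^3\log^2(2+\kappa a/\varepsilon)\big)
$$

*arithmetic operations, comparisons and square roots.*

**Proof** Put $\eta=\varepsilon/3$ and $N=\lceil\log_2(2+\kappa a/\eta)\rceil$. Run Algorithm 1 with any vectors $y_\tau\in S$ such that $L_\tau(y_\tau)\ge\max\{\tau,\varphi(\tau)-\eta\}$. Since $f\le a$ on $S$, all multipliers lie in $[0,a]$. The last two relations in (4) become $L_s(u)\ge\varphi(s)-\eta$ and $L_t(w)\ge d-\eta$. As in (5), Lemma 3 gives

$$
f(\bar y)\ge d-2\eta-\kappa a2^{-N}\ge v(\mathrm R)-\varepsilon .
$$

This also holds if the algorithm stops in (a).

To find $y_\tau$, note that $L_\tau(e)=\tau\le\varphi(\tau)\le(1+\kappa)a$. Bisect this interval, with $e$ as the first candidate. For a trial value $\lambda$, apply symmetric Gaussian elimination to the form $\lambda\|y\|^2-L_\tau(y)$. If all pivots are positive, then $\varphi(\tau)<\lambda$. Otherwise back substitution from the first nonpositive pivot gives $y\in S$ with $L_\tau(y)\ge\lambda$, which becomes the candidate. Each trial costs $O(n^3)$, and $O(N)$ trials suffice for each of the $N+1$ vectors. Forming $P,Q,\kappa,a$ costs $O(mn^2+n^3)$. □

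## 4 Numerical example

The following instance can be checked by hand. It shows why step (c) is needed.

**Example 1** Take $m=k=1$ and consider

$$
\max\{x_1^2-x_2^2:\ x_1^2+x_2^2\le1,\ 3x_1^2-5x_2^2\le1\}.
$$

Here $g=2x_1^2-6x_2^2-z^2$ and $\varphi(t)=\max\{1-2t,\ 6t-1,\ t\}$. Thus $d=1/2$, attained at $t=1/4$.

The top eigenvector is $\pm(1,0,0)$ for $0\le t<1/4$ and $\pm(0,1,0)$ for $t>1/4$. No feasible multiple of either $x$-part has value above $1/3$. A single eigenvector at an inexact multiplier is therefore insufficient, however accurate the multiplier is.

With $N=1$, Algorithm 1 reaches $u=(1,0,0)$ and $w=(0,1,0)$, up to sign. Step (c) solves $2\alpha^2-6=0$ and returns $\bar x=(\sqrt3/2,\,1/2)$, which has the optimal value $1/2$.

## 5 Conclusion

When one convex constraint is positive definite, the ratios $1/\lceil m/2\rceil$ for $(\mathrm Q_{[m,0]})$ and $1/m$ for $(\mathrm Q_{[m,1]})$ follow from averaging the constraints, Lemma 3 and the estimate (5). That estimate proves both the convergence rate of the algorithm and the absence of a duality gap.

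Xu et al. also observe that one may keep more than two constraints in the relaxation and apply a general, inefficient algorithm. We have not simplified that algorithm, since our argument depends on having a single multiplier.
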